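# Lower bounds for action-preserving linear reductions of average-cost MDPs to weakly continuous discounted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly continuous average-cost Markov decision process (MDP) that reaches an isolated state in expected time at most $K$ is known to reduce to a weakly continuous discounted MDP with effective horizon $K$. This note treats the case where the state is not isolated, for compact state and action spaces. The reductions considered may use any Borel state space. They must be weakly continuous, keep the action set, use cost-independent transition probabilities, and transform costs linearly. They must also preserve either an optimal policy or, with reweighted costs, the optimal value. For $1<K<2$ the best discount factor that can be guaranteed is $K-1$, and for every $K>2$ there is an MDP with no such reduction. If the dynamics are given by continuous maps and i.i.d. disturbances of entropy at most $H$, a reduction exists for every $K$. For fixed $H>0$, the optimal worst-case effective horizon is then $e^{HK}$, up to factors polynomial in $K$.

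## 1. Introduction

An average-cost Markov decision process (MDP) can sometimes be solved by transforming it into a discounted one. The usefulness of such a reduction depends on whether it retains the continuity properties of the model, and on its *effective horizon* $1/(1-\beta)$, where $\beta$ is the discount factor. This note shows that retaining weak continuity can make the horizon exponentially longer, and can be impossible.

Ross [14, 15] gave a reduction for MDPs in which some state is entered at every step with probability bounded away from zero. Gubenko and Štatland [8] extended it to a minorization condition. Akian and Gaubert [1] treated finite models in which a state $\ell$ is reached in expected time at most $K$ under all stationary policies. Feinberg and Huang [5] combined their construction with one due to Hoffman and Veinott [18], and extended it to infinite models. The resulting *HV-AG transformation* has effective horizon $K$.

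In [4], Feinberg and Huang proved that this transformation preserves weak continuity when $\ell$ is an *isolated* point of the state space. They also showed that otherwise the maximal expected hitting time, from which the transformation is built, can be discontinuous [4, Remark 5]. This does not exclude a weakly continuous reduction. In their example, the continuous function $1/(1-x)$ can replace the hitting time. One may also enlarge the state space, as is done for an inventory model in [4, Section 5].

We determine how much such modifications can achieve when the state and action spaces are compact. The discounted MDP may have any Borel state space. It must be weakly continuous and have the original action set, its transition probabilities must not depend on the costs, and its costs must depend linearly on the original ones. It must preserve optimal policies or optimal values in the sense of Section 2.2. For these reductions we prove the following.

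* If $1<K<2$, Ross's discount factor $K-1$ is optimal in the worst case. If $K=2$, a reduction exists, but its horizon cannot be bounded. For every $K>2$, some MDP has no reduction (Theorem 6).
* If the dynamics are given by continuous maps and i.i.d. disturbances of entropy at most $H$, there is a reduction with horizon at most $4(K+1)^4e^{HK}$. For fixed $H>0$ and large $K$, a horizon of order $K^{-2}e^{HK}$ can be necessary (Theorem 9).

These results concern reductions rather than optimality equations and inequalities, which can be obtained for weakly continuous models by other methods [6, 7, 10, 17]. They also differ from results on finite MDPs that keep the transition probabilities and ask how close to one $\beta$ must be; see, e.g., [3, 19]. An obstruction to a different reduction, from nonstationary total-reward models to absorbing ones, appears in [12, Appendix C.3].

Section 2 defines the model and the reductions. Section 3 constructs a family of MDPs and bounds the discount factors of their reductions. This bound is applied to general transition probabilities in Section 4, and to disturbances with finite entropy in Section 5.

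## 2. Model description

Let the state space $\mathbb X$ and action space $\mathbb A$ be compact metric spaces, where $\mathbb A$ has at least two points. Every action is available at every state, and $q$ is a transition probability kernel from $\mathbb X\times\mathbb A$ to $\mathbb X$. We call $(\mathbb X,\mathbb A,q)$ an MDP. The one-step cost $c$ ranges over the space $C(\mathbb X\times\mathbb A)$ of continuous real functions, of either sign.

Fix a state $\ell$, and let $\tau:=\inf\{n\ge1: x_n=\ell\}$. For a bounded Borel function $u$, let
$$Qu(x,a):=\int_{\mathbb X}u(y)\,q(dy|x,a),\qquad Q_\ell u:=Q(u\mathbf 1_{\mathbb X\setminus\{\ell\}}).$$
Policies may be randomized and history-dependent. A *stationary policy* is a Borel map $\phi:\mathbb X\to\mathbb A$. Throughout, $K>1$.

**Assumption WC.** The function $Qu$ is continuous for every $u\in C(\mathbb X)$.

**Assumption HT($K$).** $\mathbb E^\phi_x\tau\le K$ for all $x\in\mathbb X$ and all stationary policies $\phi$.

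We often use the fact that integration against a weakly continuous kernel preserves joint continuity, and joint lower semicontinuity, of bounded functions [2, Propositions 7.30, 7.31]. The next proof adapts that of [5, Proposition 1].

**Proposition 1.** *Under Assumptions WC and HT($K$), there is a Borel function $\mu:\mathbb X\to[1,K]$ such that*
$$\mu(x)\ge 1+Q_\ell\mu(x,a)\qquad\text{for all }(x,a).\tag{1}$$

*Proof.* Let $u_0:=0$ and $u_{n+1}:=1+\sup_aQ_\ell u_n(\cdot,a)$. These functions are bounded, lower semicontinuous, and nondecreasing in $n$. Since $Q_\ell u_n$ is lower semicontinuous, the supremum may be taken over a countable dense set. Hence, for each $\delta>0$, some stationary $\phi$ satisfies
$$u_n(x)\le u_{n+1}(x)\le1+\delta+Q_\ell u_n(x,\phi(x)).$$
Iteration gives $u_n(x)\le(1+\delta)\mathbb E_x^\phi\tau\le(1+\delta)K$. Take $\mu:=\lim_nu_n$. ∎

Conversely, iterating (1) gives $\mathbb E^\pi_x\tau\le\mu(x)$ for every policy $\pi$.

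### 2.1. Objective functions

The average cost of a policy $\pi$ is
$$w_c^\pi(x):=\limsup_{N\to\infty}\frac1N\,\mathbb E_x^\pi\sum_{n=0}^{N-1}c(x_n,a_n),$$
and $\pi$ is *average-cost optimal* if $w^\pi_c=w_c:=\inf_{\pi'}w_c^{\pi'}$ on $\mathbb X$. Suppose that a constant $w$ and a function $h\in C(\mathbb X)$ satisfy
$$w+h(x)=\min_a\,[c(x,a)+Qh(x,a)],\qquad x\in\mathbb X.\tag{2}$$
Then $w_c\equiv w$, and every stationary policy attaining the minimum is average-cost optimal [9, Chapter 5].

Next, consider a discounted MDP with a Borel state space $\mathbb Z$, action space $\mathbb A$, weakly continuous transition probabilities $\bar p$, bounded continuous costs $\bar c$, and discount factor $\beta\in[0,1)$. Write
$$\bar Pv(z,a):=\beta\int_{\mathbb Z}v(z')\,\bar p(dz'|z,a).$$
The value function $\bar v$ is continuous and is the unique bounded solution of $\bar v=\min_a[\bar c+\bar P\bar v]$. An action attaining this minimum at $z$ is *conserving* at $z$. A policy is *$\beta$-optimal* if it is optimal from every initial state. Stationary $\beta$-optimal policies exist, and they are exactly the stationary policies that use only conserving actions; see [2, Chapter 9].

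### 2.2. Reductions

A *transformation* of $(\mathbb X,\mathbb A,q)$ consists of $\mathbb Z$, $\bar p$ and $\beta$ as above, a Borel map $\psi:\mathbb Z\to\mathbb X$, and a linear map $L$ from $C(\mathbb X\times\mathbb A)$ to the bounded continuous functions on $\mathbb Z\times\mathbb A$. None of these objects depends on $c$. Let $\bar v_c$ be the discounted value function for the costs $Lc$.

A transformation is a *reduction* if it has **at least one** of the following properties.

* **(P)** For every $c$, there is an average-cost optimal stationary policy $\phi$ such that $\phi\circ\psi$ is $\beta$-optimal for $Lc$. In addition, for some $c$, not every policy is $\beta$-optimal.
* **(V)** There are a function $r\ge0$ and a finite measure $\gamma$ on $\mathbb Z$ such that, for every $c$,
$$Lc(z,a)=r(z,a)\,c(\psi(z),a)\qquad\text{and}\qquad w_c(\ell)=\int\bar v_c\,d\gamma.$$

A reduction is *strong* if it has both properties, $\mathbb Z$ contains $\mathbb X$, $\psi$ is the identity on $\mathbb X$, and the restriction to $\mathbb X$ of every stationary $\beta$-optimal policy is average-cost optimal. The last requirement implies the second clause of (P), as is seen from a nonconstant cost that depends only on the action. Our lower bounds hold for all reductions, while our upper bounds are achieved by strong ones.

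**Remark 2.** Some restrictions are needed for a lower bound to be meaningful. If the costs could be transformed arbitrarily, one could solve the problem first and encode the answer. If the action set could be changed, one could select an invariant state-action distribution in a single step and take $\beta=0$. No lower bound is claimed outside the class defined above.

We now recall the HV-AG transformation [4, 5]. Let $\mu\ge1$ be any bounded Borel solution of (1), and take a positive $\beta\in[1-1/\sup\mu,1)$. On $\mathbb X$, let $Lc:=c/\mu$ and
$$\beta\bar p(B|x,a):=\frac1{\mu(x)}\left[\int_B\mu(y)\,q(dy|x,a)+\bigl(\mu(x)-1-Q\mu(x,a)\bigr)\mathbf 1_B(\ell)\right].\tag{3}$$
By (1), this is a nonnegative measure on $\mathbb X$ of mass $1-1/\mu(x)$. The remaining probability goes to an isolated cost-free absorbing state $\bar x$, at which all actions are equivalent and $\psi(\bar x):=\ell$.

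If $v(\bar x)=0$, $w:=v(\ell)$ and $h:=\mu\,(v-w)$, then on $\mathbb X\times\mathbb A$
$$\mu\,[Lc+\bar Pv-v]=c+Qh-h-w.\tag{4}$$
If $\mu$ is continuous and Assumption WC holds, then (3) is weakly continuous. Applying (4) to $v=\bar v_c$ and using (2) shows that the transformation is then a strong reduction, whether or not $\ell$ is isolated.

## 3. A lower bound on the discount factor

### 3.1. A family of MDPs

Fix $\theta\in(0,1]$, $\epsilon\in(0,1)$ and $T\ge1$ such that
$$(1+\epsilon K)(1+\theta T)\le K.\tag{5}$$
For each $j\ge1$, fix a probability vector $\eta_j$ on a finite set $\{1,\dots,m_j\}$.

A *node* is a pair $s=(j,i)$ with $j\ge1$ and $0\le i\le m_j$, and $j$ is its *level*. Let $\mathcal N$ be the discrete space of nodes. A *configuration* is a map $\omega:\mathcal N\to\{1,2,\dots,\infty\}$ with $\omega(j,i)>j$. The configurations form a compact metrizable space under pointwise convergence, where $j\to\infty$ has its usual meaning.

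A node $s$ is *dead* if $\omega(s)=\infty$. Otherwise it is *live*, and its *children* are the nodes of level $\omega(s)$. Consider the walk that moves from a live node $s$ to $(\omega(s),i)$ with probability $\eta_{\omega(s)}(i)$, $i\ge1$, and stops at the first dead node. Let $D_\omega(s)$ be its expected number of steps from $s$, and define
$$\Omega:=\{\omega: D_\omega(s)\le T\text{ for all }s\in\mathcal N\}.$$
The sets $\{\omega:\omega(s)=j\}$ are open for finite $j$. Hence $D_\omega(s)$ is lower semicontinuous in $\omega$, and $\Omega$ is compact.

Let $\mathcal C\subset[0,1]$ be the Cantor set, whose elements we call *tags*. The state space is the one-point compactification
$$\mathbb X:=(\mathcal N\times\Omega\times\mathcal C)\cup\{\ell\}.$$
Thus states $(s_n,\sigma_n,t_n)$ converge to $\ell$ exactly when the levels of $s_n$ tend to infinity. The action space is the disjoint union
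$$\mathbb A:=\Omega\sqcup J_1\sqcup J_2,\qquad J_i:=\mathbb X\times\{i\}.$$
Both spaces are compact, metrizable and totally disconnected, so they can be regarded as subsets of the real line.

Under an action $(y,i)\in J_i$, the next state is $y$ with probability $\theta\epsilon$, and $\ell$ otherwise. Under an action $\omega\in\Omega$, a state $(s,\sigma,t)$ with $j:=\sigma(s)<\infty$ is followed by
$$\begin{cases}((j,0),\omega,t)&\text{with probability }\theta\epsilon,\\ ((j,i),\sigma,t)&\text{with probability }\theta(1-\epsilon)\eta_j(i),\quad 1\le i\le m_j,\\ \ell&\text{with probability }1-\theta.\end{cases}\tag{6}$$
All other states, including $\ell$, are followed by $\ell$ under $\omega$.

A dead node leads to $\ell$, but pointing it to a high level changes the configuration only slightly. The bound $T$ limits how many visits to $\ell$ can be cancelled in this way.

**Proposition 3.** *This MDP satisfies Assumptions WC and HT($K$).*

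*Proof.* Continuity is clear for actions in $J_1\cup J_2$. Let $(x_n,\omega_n)\to(x,\omega)$ in $\mathbb X\times\Omega$. If $x=(s,\sigma,t)$ and $\sigma(s)<\infty$, then the value of $j$ in (6) is eventually constant, and the successors converge one by one. Otherwise, the successors of $x_n$ other than $\ell$ have levels tending to infinity, so they converge to $\ell$ uniformly. This proves Assumption WC.

Let $\mu_0:=1+\epsilon K$, $\mu(\ell):=\mu_0$ and $\mu(s,\sigma,t):=\mu_0(1+\theta D_\sigma(s))$. Then $\mu\le K$ by (5). For the transition (6),
$$1+Q_\ell\mu\le1+\epsilon K+\theta\mu_0\sum_{i\ge1}\eta_j(i)\bigl(1+D_\sigma(j,i)\bigr)=\mu(s,\sigma,t).$$
For all other transitions, $1+Q_\ell\mu\le1+\epsilon K\le\mu$. Thus (1) holds. ∎

### 3.2. Structure of reductions

Every reduction of this MDP satisfies a balance equation. Let $\mathbb A':=\Omega\cup J_2$. For a kernel $G$ from $\mathbb Z$ to $\mathbb X$, write $Gu(z):=\int u(x)\,G(dx|z)$.

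**Proposition 4.** *Consider any reduction of the MDP of Section 3.1. After replacing $\mathbb Z$, if necessary, by a closed subset that the kernel $\beta\bar p$ does not leave, there are a bounded function $r\ge0$ on $\mathbb Z\times\mathbb A'$, not identically zero, and a bounded nonnegative kernel $G$ from $\mathbb Z$ to $\mathbb X$ such that:*

*(i) for every $u\in C(\mathbb X)$, the functions $Gu(z)$ and $r(z,a)u(\psi(z))$ are continuous;*

*(ii) for every bounded Borel function $u$ and all $(z,a)\in\mathbb Z\times\mathbb A'$,*
$$Gu(z)-\bar PGu(z,a)=r(z,a)\bigl[u(\psi(z))+u(\ell)-Qu(\psi(z),a)\bigr].\tag{7}$$

*Proof.* For $u\in C(\mathbb X)$, let $c_u(x,a):=u(x)+u(\ell)-Qu(x,a)$. Apart from the constant $u(\ell)$, this is a potential-based shaping term [13]. Adding it to a cost function adds $u(\ell)$ to the average cost of every policy.

It suffices to find $r$ with the stated properties and, for each $u\in C(\mathbb X)$, a bounded continuous function $v_u$ such that
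$$v_u(z)-\bar Pv_u(z,a)=r(z,a)\,c_u(\psi(z),a),\qquad a\in\mathbb A'.\tag{8}$$
Indeed, the actions $o_i:=(\ell,i)$ lead to $\ell$ surely, so $c_u(x,o_i)=u(x)$. Define $G(B|z)$ as the expected discounted sum of $r(z_n,o_2)\mathbf 1_B(\psi(z_n))$ when the process starts at $z$ and $o_2$ is always used. Then (8) gives $Gu=v_u$, so (i) holds and (7) holds for continuous $u$. Both sides of (7) are integrals of $u$ against finite signed measures, and (ii) follows.

*Suppose (V) holds.* The functions $v_u:=\bar v_{c_u}$ and $v^+_u:=-\bar v_{-c_u}$ are the minimal and maximal discounted costs for $Lc_u$. They are continuous, $v_u\le v_u^+$, and both have $\gamma$-integral $u(\ell)$. Hence the closed set
$$\mathbb Z':=\{z:v_u(z)=v_u^+(z)\text{ for all }u\in C(\mathbb X)\}$$
contains the support of $\gamma$. For $z\in\mathbb Z'$ and any action $a$,
$$v_u(z)\le Lc_u(z,a)+\bar Pv_u(z,a)\le Lc_u(z,a)+\bar Pv_u^+(z,a)\le v_u^+(z),$$
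so equality holds throughout. This gives (8) on $\mathbb Z'$, with $r$ as in (V), and shows that $\beta\bar p(\cdot|z,a)$ is supported in $\mathbb Z'$.

The function $r\cdot(u\circ\psi)=Lu$ is bounded and continuous. If $r$ vanished on $\mathbb Z'\times\mathbb A'$, then (8) with $u\equiv1$ would give $v_u=0$ on $\mathbb Z'$, contradicting $\int v_u\,d\gamma=1$.

*Suppose (P) holds.* We first prove the following claim.

> Let $z\in\mathbb Z$, $x:=\psi(z)$, $a\in\mathbb A$ and $i\in\{1,2\}$. Let $g\ge0$ be continuous and vanish on $\mathbb X\times J_i$ and on $U\times\{a\}$, where $U$ is an open neighborhood of $x$. Then $a$ is conserving at $z$ for $L(c_u+g)$, for every $u\in C(\mathbb X)$.

If $x\ne\ell$, shrink $U$ so that $\ell\notin\overline U$. Let $g'$ be the distance to the closed set
$$\Gamma:=(\overline U\times\{a\})\cup\bigl((\mathbb X\setminus U)\times\{(x,i)\}\bigr).$$
For $\delta>0$, let $\phi$ be the policy that (P) provides for $c_u+g+\delta g'$. The policy that uses $a$ on $U$ and $(x,i)$ elsewhere never incurs the costs $g$ and $g'$. Hence $w^\phi_{g'}(\ell)=0$.

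Since $\ell$ has positive long-run frequency under $\phi$, we have $(\ell,\phi(\ell))\in\Gamma$. If $x=\ell$, this means $\phi(x)=a$. Otherwise it means $\phi(\ell)=(x,i)$. In that case $x$ also has positive frequency, and again $\phi(x)=a$. Thus $a$ is conserving at $z$ for $L(c_u+g)+\delta Lg'$. The value functions converge uniformly as $\delta\downarrow0$, which proves the claim.

Let $\bar v^i_c$ be the discounted cost, for $Lc$, of always using $o_i$. Define
$$\Delta_ic:=Lc+\bar P\bar v_c^i-\bar v_c^i.$$
This is a bounded continuous function on $\mathbb Z\times\mathbb A$ that depends linearly on $c$. The claim with $g=0$ gives $\Delta_ic_u=0$.

Now let $g\ge0$ vanish on $\mathbb X\times J_i$. By the claim with $u=0$, always using $o_i$ is $\beta$-optimal for $Lg$, so $\Delta_ig\ge0$. The claim also gives $\Delta_ig(z,a)=0$ if $g$ vanishes near $(\psi(z),a)$. Therefore $g\mapsto\Delta_ig(z,a)$ is a positive linear functional on $C(\mathbb X\times(\mathbb A\setminus J_i))$, and its representing measure has no support outside the point $(\psi(z),a)$. With $r_i:=\Delta_i\mathbf 1_{\mathbb A\setminus J_i}\ge0$, it follows that
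$$\Delta_ig(z,a)=r_i(z,a)\,g(\psi(z),a)\tag{9}$$
for every continuous $g$, of either sign, that vanishes on $\mathbb X\times J_i$.

Put $r:=r_1$. The continuity of $r\cdot(u\circ\psi)$ follows from (9). Write $c_u=g_1+g_2$, where $g_1:=c_u\mathbf 1_{\mathbb A'}$ and $g_2:=c_u\mathbf 1_{J_1}$. On $\mathbb Z\times\mathbb A'$, equation (9) gives $\Delta_2g_2=0$, and hence $\Delta_2g_1=\Delta_2c_u-\Delta_2g_2=0$. Therefore, on this set,
$$r(z,a)\,c_u(\psi(z),a)=\Delta_1g_1(z,a)-\Delta_2g_1(z,a).$$
This is (8) with $v_u:=\bar v^2_{g_1}-\bar v^1_{g_1}$.

It remains to exclude $r\equiv0$. Call $c$ *neutral* if $Lc=v-\bar Pv$ for some bounded continuous $v$. For each $i$, this is equivalent to $\Delta_ic=0$. If $r\equiv0$, then by (9) all costs vanishing on $\mathbb X\times J_1$ are neutral. The constant $1$ has the form $c_u$, so $\mathbf 1_{J_1}=1-\mathbf 1_{\mathbb A'}$ is neutral. By (9), $r_2=0$ on $\mathbb Z\times J_1$, and so all costs vanishing on $\mathbb X\times\mathbb A'$ are neutral too. Thus every cost is neutral. All policies are then $\beta$-optimal for every cost, contradicting (P). ∎

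### 3.3. The bound

Fix integers $k,j_0\ge1$, and let $s_*:=(j_0,0)$. We define inductively a set $\Omega(k,j_0)$ of configurations. Each comes with a finite tree $R_\omega$, consisting of $s_*$ and its descendants. The *clusters* of $R_\omega$ are the components left after deleting every edge from a parent to a child of the form $(j,0)$.

* The configuration $\omega_*\equiv\infty$ belongs to $\Omega(k,j_0)$, and its tree is $\{s_*\}$.
* Let $\omega\in\Omega(k,j_0)$, and let $s\in R_\omega$ be a dead node whose cluster has fewer than $k$ live nodes. If $j$ exceeds all levels in $R_\omega$, then changing $\omega(s)$ to $j$ gives another element of $\Omega(k,j_0)$.

All live nodes of such a configuration lie in its tree, and each cluster contains at most $k$ of them.

**Proposition 5.** *If $\Omega(k,j_0)\subseteq\Omega$, then every reduction of the MDP of Section 3.1 satisfies*
$$\beta\ge\theta\left(1-\frac1{\epsilon k}\right).$$

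*Proof.* We may assume $\epsilon k>1$. Let $r$ and $G$ be as in Proposition 4.

*Step 1: choice of an initial state and a tag.* By (7) with $u\equiv1$, for each $a\in\mathbb A'$ the function $G\mathbf 1$ is the expected discounted sum of $r(\cdot,a)$ when $a$ is always used. Since $r\not\equiv0$, it follows that $r(\cdot,a)\not\equiv0$ for every $a\in\mathbb A'$.

Let $a(\omega,t):=((s_*,\omega,t),2)\in J_2$. By continuity of $r$, there is a state $z_0$ such that $r(z_0,a(\omega_*,t))>0$ for uncountably many tags $t$. The sets $\mathbb X_t:=\mathcal N\times\Omega\times\{t\}$ are disjoint. We can therefore fix one of these tags so that
$$G(\mathbb X_t|z_0)=0,\qquad\psi(z_0)\notin\mathbb X_t.\tag{10}$$
For $\omega\in\Omega$, define finite measures on $\mathbb Z$ by
$$\nu_0^\omega:=\beta\bar p(\cdot|z_0,a(\omega,t)),\qquad\nu^\omega_{n+1}:=\int\beta\bar p(\cdot|z,\omega)\,\nu^\omega_n(dz).$$
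For each $n$, the measure $\nu_n^\omega$ is weakly continuous in $\omega$.

Suppose a Borel set $B$ contains neither $\ell$ nor $(s_*,\omega,t)$, and $q(B|x,\omega)=0$ for $x\notin B$. For $u=\mathbf 1_B$, the right side of (7) is then nonnegative under both $a(\omega,t)$ and $\omega$. Hence
$$\int G(B|z)\,\nu_n^\omega(dz)\le G(B|z_0),\qquad n\ge0.\tag{11}$$
Also, $q(\{x\}|x,\omega)=0$ for $x\neq\ell$. Applying (7) to the indicator of $\{\psi(z)\}$ gives
$$r(z,\omega)\le G(\{\psi(z)\}|z)\qquad\text{if }\psi(z)\ne\ell.\tag{12}$$

For $\omega\in\Omega(k,j_0)$, apply (10)–(12) with $B=\mathbb X_t\setminus(R_\omega\times\{\omega\}\times\{t\})$. It follows that, for $\nu_n^\omega$-almost every $z$,
$$r(z,\omega)=0,\quad\text{or}\quad\psi(z)\notin\mathbb X_t,\quad\text{or}\quad\psi(z)\in R_\omega\times\{\omega\}\times\{t\}.\tag{13}$$

*Step 2: weights.* For $\omega\in\Omega(k,j_0)$, define $W_\omega:R_\omega\to[0,1]$ from the leaves upward. A dead node whose cluster has $\kappa$ live nodes has weight $1-\kappa/k$. A live node $s$ with $\omega(s)=j$ has weight
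$$W_\omega(s):=\epsilon W_\omega(j,0)+(1-\epsilon)\sum_{i\ge1}\eta_j(i)W_\omega(j,i).$$
We regard a function $W$ on $R_\omega$ as a function on $\mathbb X$. It equals $W(s)$ at the states $(s,\sigma,t)$ with $s\in R_\omega$ and the fixed tag $t$, and it is zero elsewhere.

Let $\Phi_\omega:=GW_\omega$, and set
$$M:=\sup_{\omega\in\Omega(k,j_0),\ n\ge0}\|\Phi_\omega\|_{L^\infty(\nu_n^\omega)},\qquad M':=\beta M/\theta.$$
The number $M$ is finite because $G$ is bounded. It is positive because (7) and (10) give
$$\int\Phi_{\omega_*}\,d\nu_0^{\omega_*}=\theta\epsilon\,r(z_0,a(\omega_*,t))>0.$$
By the definition of $\nu_{n+1}^\omega$, we have $\bar P\Phi_\omega(z,\omega)\le\beta M$ for $\nu_n^\omega$-almost every $z$.

Apply (7) with $u=W_\omega$ and $a=\omega$. In the first two cases of (13), it gives $\Phi_\omega\le\bar P\Phi_\omega$. If $\psi(z)=(s,\omega,t)$ with $s$ live, then by (12)
$$\Phi_\omega(z)-\bar P\Phi_\omega(z,\omega)=(1-\theta)\,r(z,\omega)W_\omega(s)\le(1-\theta)\Phi_\omega(z).$$
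Writing $E_s^\omega:=\{z:r(z,\omega)>0,\ \psi(z)=(s,\omega,t)\}$, we conclude that
$$\Phi_\omega\le M'\quad\nu_n^\omega\text{-a.e. outside the sets }E^\omega_s\text{ with }s\in R_\omega\text{ dead}.\tag{14}$$

Now fix $\omega$, $n$ and a dead node $s\in R_\omega$, and let $\lambda:=W_\omega(s)$. Equation (7) gives
$$\Phi_\omega-\lambda\,r(\cdot,\omega)\le M'\quad\nu_n^\omega\text{-a.e. on }E_s^\omega.\tag{15}$$
If $\lambda=0$, this extends (14) to $E_s^\omega$. Suppose that $\lambda>0$, so that $\lambda\ge1/k$.

*Step 3: making the node live.* For large $j$, let $\omega^j\in\Omega(k,j_0)$ be obtained by changing $\omega(s)$ to $j$. Then $\omega^j\to\omega$.

Put $\rho:=1-1/(k\lambda)$. Under $\omega^j$, the node $(j,0)$ has weight $1$, and the dead nodes in the cluster of $s$ have weight $\lambda-1/k=\rho\lambda$. All other dead nodes keep their weights. Hence the restriction $W'$ of $W_{\omega^j}$ to $R_\omega$ does not depend on $j$, and
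$$W'\ge\rho W_\omega,\qquad W'(s)=\epsilon+(1-\epsilon)\rho\lambda\ge\rho\lambda+\epsilon(1-\lambda).\tag{16}$$

Consider the set
$$U:=\{z:r(z,\omega)>0,\ \psi(z)\in\{s\}\times\Omega\times\mathcal C\}\supseteq E_s^\omega.$$
It is open by Proposition 4(i), since $\{s\}\times\Omega\times\mathcal C$ has a continuous indicator. The node $s$ is live under $\omega^j$. Therefore (14), applied to $\omega^j$, gives
$$GW'\le\Phi_{\omega^j}\le M'\quad\nu_n^{\omega^j}\text{-a.e. on }U.$$

We pass to the limit in $j$. For $\delta>0$, let $W'_\delta$ equal $W'(s')$ at the states $(s',\sigma,t')$ with $s'\in R_\omega$ and $|t'-t|<\delta$, and zero elsewhere. Let $B_\delta$ be the set of states whose tags satisfy $0<|t'-t|<\delta$. The functions $W'_\delta$ and $GW'_\delta$ are lower semicontinuous, and
$$W'\le W'_\delta\le W'+\mathbf 1_{B_\delta}.$$
Inequality (11) applies to $B_\delta$. Thus, for every continuous $f:\mathbb Z\to[0,1]$ vanishing outside $U$,
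$$\int f\,GW'\,d\nu_n^\omega\le\liminf_{j\to\infty}\int f\,GW'_\delta\,d\nu_n^{\omega^j}\le M'\int f\,d\nu_n^\omega+G(B_\delta|z_0).$$
The last term tends to zero as $\delta\downarrow0$. By regularity of finite Borel measures, $GW'\le M'$ holds $\nu_n^\omega$-a.e. on $U$. Together with (12) and (16), this yields
$$\rho\,\Phi_\omega+\epsilon(1-\lambda)\,r(\cdot,\omega)\le M'\quad\nu_n^\omega\text{-a.e. on }E_s^\omega.\tag{17}$$

*Step 4: conclusion.* Multiply (15) by $\epsilon(1-\lambda)$ and (17) by $\lambda$, and add. The terms containing $r$ cancel. With $\lambda':=\lambda+\epsilon(1-\lambda)\ge\epsilon$, we obtain
$$(\lambda'-1/k)\,\Phi_\omega\le\lambda'M'\quad\nu_n^\omega\text{-a.e. on }E_s^\omega.$$
Combining this with (14) shows that $(1-1/(\epsilon k))\Phi_\omega\le M'$ holds $\nu_n^\omega$-a.e. on $\mathbb Z$. Taking the supremum over $\omega$ and $n$ gives $(1-1/(\epsilon k))M\le\beta M/\theta$. Since $0<M<\infty$, the proposition follows. ∎

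## 4. General transition probabilities

The case $K<2$ of statement (i) below is Ross's reduction [14, 15]. It is included to show that statement (ii) is sharp.

**Theorem 6.** *Consider the MDPs of Section 2 that satisfy Assumptions WC and HT($K$), and reductions as defined in Section 2.2.*

*(i) If $K\le2$, every such MDP has a strong reduction. If $K<2$, one can take $\beta=K-1$.*

*(ii) If $K\le2$ and $0<\theta<K-1$, there is such an MDP for which every reduction has $\beta\ge\theta$.*

*(iii) If $K>2$, there is such an MDP that has no reduction.*

*Proof.* We begin with (ii) and (iii). In case (iii), set $\theta:=1$. In both cases $1+\theta<K$, so (5) holds for some $T>1$ and $\epsilon\in(0,1)$. Use the MDP of Section 3.1 with $\eta_j$ uniform on $\{1,\dots,j\}$.

Given $k$, take $j_0\ge k/(T-1)$, and let $\omega\in\Omega(k,j_0)$. The walk that defines $D_\omega(s)$ for a live node $s$ stays in the cluster of $s$. It visits any given node other than $s$ with probability at most $1/j_0$. Hence $D_\omega(s)\le1+k/j_0\le T$, and Proposition 5 applies. The MDP does not depend on $k$, so letting $k\to\infty$ gives $\beta\ge\theta$. This proves (ii), and it proves (iii) because $\beta<1$.

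For (i), let $\mu$ be given by Proposition 1. Then $q(\mathbb X\setminus\{\ell\}|x,a)\le K-1$. If $K<2$, the constant $1/(2-K)$ therefore solves (1), and the HV-AG transformation applies with $\beta=K-1$.

Let $K=2$, let $d$ be the metric on $\mathbb X$, and put
$$f(x):=\max_a\int\min\{1,d(y,\ell)\}\,q(dy|x,a),\qquad\kappa:=f(\ell).$$
The function $f$ is continuous, and $1+f\le\mu$. If $\kappa=0$, then $\ell$ is absorbing and $w_c\equiv\min_ac(\ell,a)$. In this case $\mathbb Z=\mathbb X$, $\bar p=q$, $\beta=0$ and $Lc=c$ give a strong reduction.

Suppose $\kappa>0$, and write $\alpha(x,a):=q(\{\ell\}|x,a)$. From $Q_\ell(1+f)\le Q_\ell\mu\le1$ we get $Qf\le(1+\kappa)\alpha$. Also, $Qf\ge\kappa\alpha$. So the continuous function $\alpha':=Qf/(1+\kappa)$ satisfies
$$0\le\alpha-\alpha'\le\alpha'/\kappa.$$
The operator $Q'u:=Qu-\alpha'u(\ell)$ is thus positive and preserves continuity. Moreover,
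$$Q'(\mu+2/\kappa)\le\mu-1+2(\alpha-\alpha')+(2/\kappa)(1-\alpha')\le(\mu+2/\kappa)-1.$$
Hence $u\mapsto1+\max_aQ'u$ is a contraction on $C(\mathbb X)$ in the supremum norm weighted by $\mu+2/\kappa$. Its fixed point is at least $1$. It solves (1), because $Q'u\ge Q_\ell u$ for $u\ge0$. The HV-AG transformation with this continuous function is a strong reduction. ∎

**Remark 7.** Statement (iii) is not caused by a lack of optimal policies. By Proposition 1, the value functions of the original model under a discount factor $\alpha\in[0,1)$ satisfy $|v_\alpha(x)-v_\alpha(\ell)|\le2K\|c\|_\infty$. The vanishing discount results of [7] therefore provide a stationary average-cost optimal policy for every continuous $c$.

## 5. Disturbances with finite entropy

The MDP in Theorem 6(iii) has transitions of arbitrarily large entropy. We now consider dynamics $x_{n+1}=F_{\xi_{n+1}}(x_n,a_n)$, where the disturbances $\xi_n$ are i.i.d. with finite entropy. Logarithms are natural.

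**Assumption E($H$).** There are a finite or countable family of continuous maps $F_i:\mathbb X\times\mathbb A\to\mathbb X$ and probabilities $p(i)>0$ such that
$$q(B|x,a)=\sum_ip(i)\mathbf 1_B(F_i(x,a)),\qquad-\sum_ip(i)\log p(i)\le H.$$

This assumption implies Assumption WC. It holds, for example, for the lost-sales inventory dynamics $x_{n+1}=\min\{(x_n+a_n-\xi_{n+1})^+,C\}$ with Poisson demand.

Let $H>0$. By splitting a value of the disturbance if necessary, we may assume $\max_ip(i)<1$. A *word* $s$ is a finite sequence of disturbance values, with length $|s|$ and product probability $p(s)$. List the words as $s_0=\emptyset,s_1,\dots$ in order of nonincreasing probability. Every word comes after its proper prefixes and suffixes.

Let $N$ be the least integer such that $S:=\sum_{i<N}p(s_i)\ge K$, and let $\mathcal T:=\{s_0,\dots,s_{N-1}\}$. This is Tunstall's construction from source coding [16]. The entropy identity used below is also standard in that setting [11]. Finally, put
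$$\alpha:=1-\frac1{2(K+1)^2},\qquad b_s:=\alpha^{|s|}p(s),\qquad R:=\sum_{s\in\mathcal T}b_s.$$

**Proposition 8.** *Under Assumption E($H$), $N\le(K+1)e^{HK}$ and $R\ge K-1/2$.*

*Proof.* Read disturbances until the word read so far lies outside $\{s_0,\dots,s_{N-2}\}$. The expected length of the resulting word $s$ is $\sum_{i\le N-2}p(s_i)<K$. By Wald's identity, $\mathbb E[-\log p(s)]\le HK$. Since $p(s)\le p(s_{N-1})$, it follows that $p(s_{N-1})\ge e^{-HK}$. Thus $Ne^{-HK}\le S\le K+1$.

A word $s\in\mathcal T$ is a concatenation of two words of $\mathcal T$ in $|s|+1$ ways. Therefore $\sum_{s\in\mathcal T}|s|p(s)\le S^2$, and
$$R\ge S-(1-\alpha)S^2\ge K-1/2.\qquad∎$$

### 5.1. Tree transformation

Suppose Assumptions E($H$) and HT($K$) hold. The transformation asks for an action at every word of $\mathcal T$ before drawing the next state.

Given $x\in\mathbb X$ and actions $a_s$, $s\in\mathcal T$, let $x_\emptyset:=x$ and $x_{si}:=F_i(x_s,a_s)$. Define
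$$\nu(B):=\sum_{s\in\mathcal T}b_s\,q(B|x_s,a_s)-\sum_{s\in\mathcal T\setminus\{\emptyset\}}b_s\mathbf 1_B(x_s).$$
This measure has total mass one and is weakly continuous in $x$ and the actions. Since $b_{si}=\alpha b_sp(i)$,
$$\nu\ge(1-\alpha)\sum_{s\in\mathcal T}b_s\,q(\cdot|x_s,a_s).\tag{18}$$
For every bounded function $u$,
$$\sum_{s\in\mathcal T}b_s\,[u(x_s)-Qu(x_s,a_s)]=u(x)-\int u\,d\nu.\tag{19}$$

The function $\mu$ from Proposition 1 satisfies $\mu-Q\mu\ge1-Kq(\{\ell\}|\cdot)$. Substituting it in (19) gives
$$R-K\sum_{s\in\mathcal T}b_s\,q(\{\ell\}|x_s,a_s)\le K-1.$$
By (18) and Proposition 8,
$$\nu(\{\ell\})\ge\delta:=\frac{1-\alpha}{2K}=\frac1{4K(K+1)^2}.$$

The state space and discount factor of the new MDP are
$$\mathbb Z:=\bigsqcup_{i=0}^{N-1}\mathbb X\times\mathbb A^i,\qquad\beta:=(1-\delta)^{1/N}.$$
For $z=(x,a_{s_0},\dots,a_{s_{i-1}})$, let
$$\psi(z):=x_{s_i},\qquad Lc(z,a):=\beta^{-i}\,b_{s_i}\,c(\psi(z),a).$$
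The map $\psi$ is well defined and continuous, because the proper prefixes of $s_i$ precede it.

The action chosen at $z$ is recorded as $a_{s_i}$. If $i<N-1$, it is appended to $z$ to form the next state. If $i=N-1$, the next state is drawn from $\mathbb X=\mathbb X\times\mathbb A^0$ according to the probability measure
$$B\mapsto\frac{\nu(B)-\delta\mathbf 1_B(\ell)}{1-\delta}.$$
These transition probabilities are weakly continuous.

**Theorem 9.** *Let $H>0$. Consider the MDPs of Section 2 that satisfy Assumptions E($H$) and HT($K$), and reductions as defined in Section 2.2.*

*(i) For every such MDP, the tree transformation is a strong reduction, and*
$$\frac1{1-\beta}\le4(K+1)^4e^{HK}.$$

*(ii) There is a constant $C_H>0$ such that, for all sufficiently large $K$, there is such an MDP, with $\lceil e^H\rceil+1$ disturbance values, for which every reduction satisfies*
$$\frac1{1-\beta}\ge C_H\,K^{-2}e^{HK}.$$

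*Proof.* (i) Bernoulli's inequality gives $1/(1-\beta)\le N/\delta$, so the bound follows from Proposition 8.

Fix $c$. All transition measures have countable support, so arbitrary bounded functions can be integrated against them. Use the function $\mu$ from Proposition 1 in (3). The optimality operator of the resulting HV-AG model, with an infimum over actions, is a contraction on the space of all bounded functions. By (4), its fixed point gives a constant $w$ and a bounded function $h$, with $h(\ell)=0$, such that
$$g:=c+Qh-h-w\quad\text{satisfies}\quad\inf_ag(x,a)=0\quad\text{for all }x.$$

Now consider the tree transformation. Applying its optimality equation $N$ times shows that the restriction of $\bar v_c$ to $\mathbb X$ solves
$$v(x)=\inf_{(a_s)}\left[\sum_{s\in\mathcal T}b_s\,c(x_s,a_s)+\int v\,d\nu-\delta v(\ell)\right].\tag{20}$$
The right side is a contraction with modulus $1-\delta$ on the bounded functions. For $v=h+Rw/\delta$, equation (19) shows that the bracket equals
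$$v(x)+\sum_{s\in\mathcal T}b_s\,g(x_s,a_s).\tag{21}$$
The sum has infimum zero, since the actions can be chosen successively. By uniqueness, $\bar v_c=h+Rw/\delta$ on $\mathbb X$.

It follows that $h$ is continuous and (2) holds. In particular, $w_c\equiv w=(\delta/R)\bar v_c(\ell)$, which proves (V). By (20) and (21), an action $a$ is conserving at $z$ if and only if $g(\psi(z),a)=0$. Hence (P) holds, and the reduction is strong.

(ii) Use the MDP of Section 3.1 with
$$\theta:=1,\qquad\epsilon:=K^{-2},\qquad T:=K-2.$$
These parameters satisfy (5). Let $m:=\lceil e^H\rceil$. For large $K$, there is a positive probability vector $\eta$ on $\{1,\dots,m\}$ with entropy $H':=H-1/K$. Take $\eta_j:=\eta$ for all $j$.

Let the disturbance equal $0$ with probability $\epsilon$, and equal $i\ge1$ with probability $(1-\epsilon)\eta(i)$. In (6), the value $i$ selects the child $(j,i)$. Under an action $(y,1)$ or $(y,2)$, the value $0$ selects $y$. In all other cases the next state is $\ell$. These maps are continuous by the proof of Proposition 3. The entropy of the disturbance is at most $H'+O(K^{-2}\log K)$, so Assumption E($H$) holds for large $K$.

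Let $k:=\lfloor e^{H'T}/m\rfloor$ and $\omega\in\Omega(k,1)$. The walk that defines $D_\omega(s)$ for a live node $s$ stays in one cluster, so it ends at one of at most $mk$ nodes. Its endpoint determines its path. By Wald's identity, the endpoint therefore has entropy $H'D_\omega(s)$. Hence
$$D_\omega(s)\le\frac{\log(mk)}{H'}\le T,$$
and $\Omega(k,1)\subseteq\Omega$. Proposition 5 gives $1/(1-\beta)\ge\epsilon k$. Since $H'T\ge HK-2H-1$, statement (ii) follows with $C_H:=e^{-2H-1}/(2m)$. ∎

**Remark 10.** Theorem 9 identifies the exponential growth rate of the optimal horizon as the entropy $H$. It leaves the polynomial factor undetermined between the orders $K^{-2}$ and $K^4$. When $\ell$ is isolated, the horizon $K$ suffices regardless of the entropy [4, Theorem 6].
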